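# The Limits of Bagging Under Weak Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andrews and Mikusheva show that admissible estimators must be continuous in the sample moments when identification strength is bounded, and propose bagging as a remedy for the discontinuity of GMM. We prove a bound in the opposite direction. We work in their Gaussian limit experiment, with a bounded target and squared error loss. Along almost every line in a direction where identification strength is bounded, an admissible estimator is either constant or has a pole in the complex plane. Bagged estimators have no poles. Under bounded identification strength, bagging therefore never yields a nonconstant admissible estimator, whichever estimator is bagged. For bagged GMM we remove the bound on identification strength in two cases. The first is a finite parameter space whose points impose distinct restrictions, with a nonconstant target. The second is linear instrumental variables with a scalar coefficient in a compact interval, a continuous strictly monotone target, and smooth weights. The bound cannot always be removed: with one instrument and an unrestricted coefficient, bagged GMM is admissible on the full parameter space.

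Keywords: Admissibility, Bagging, Limit Experiment, Weak Identification

JEL Codes: C11, C13, C26, C44

## 1 Introduction

Bagging replaces an estimator by its average over bootstrap samples (Breiman 1996). It is a standard treatment for estimators that respond sharply to small changes in the data. In Gaussian limit problems it amounts to convolution with a normal density, and it can lower mean squared error substantially (Bühlmann and Yu 2002, Hirano and Wright 2017).

Weakly identified generalized method of moments (GMM) is a natural application. Andrews and Mikusheva (2022b), henceforth AM, show that under squared error loss and bounded identification strength, every admissible estimator is Lipschitz in the sample moments. GMM fails this requirement. Bagged GMM meets it in finite-dimensional models, and has the best average performance in their simulations. AM leave open whether it is admissible.

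We show that AM's continuity result for bagging cannot be strengthened to admissibility. The obstacle is that admissible estimators also obey a lower bound on their roughness. Consider a direction in which the mean of the moments is bounded. Along almost every line in that direction, an admissible estimator extends to a meromorphic function. This function has no poles in a strip around the real axis, and we find the sharp width of the strip. Unless the function is constant, however, it has a pole somewhere outside the strip. Gaussian convolution produces functions with no poles at all.

It follows that under bounded identification strength, the only admissible bagged estimators are constants. This holds for every initial estimator and every positive level of bootstrap noise, in finite and infinite dimensions. It requires only that the mean of the moments be bounded at each parameter value, which is weaker than the bound in AM.

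One might hope that bagged GMM is justified by its performance under arbitrarily strong identification. We rule this out in both of AM's running examples. With a finite parameter space, an admissible bagged estimator must disregard the moments at one of the parameter values. GMM for a nonconstant target does not do so when those values impose distinct restrictions. In linear instrumental variables (IV) with the coefficient in a compact interval, bagged GMM is inadmissible for every continuous strictly monotone target. This result allows any number of instruments, any nonsingular covariance matrix, and any smooth weighting matrix. It covers both bagged estimators and both targets in AM's main simulations.

Two examples mark the scope of these conclusions. With one instrument and an unrestricted coefficient, bagged GMM is admissible on the full parameter space. In a two-point model, averaging GMM over logistic noise gives an estimator that is admissible even under bounded identification strength. We also give a lower bound on the risk of all bagged estimators. In the two-point model it shows that bagging gives up at least a third of the exponent at which the risk of GMM decays.

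The closest earlier work is AM. Like them, we start from the complete class theorem of Brown (1986). Andrews and Mikusheva (2026) remove the bound on identification strength for two-stage least squares with three or more instruments, by stabilizing the estimator where the first stage is near zero. Their argument exploits a singularity that bagging removes. More broadly, it is classical to prove inadmissibility by showing that an estimator lacks the analyticity of generalized Bayes rules (Sacks 1963, Brown 1971). Bagged estimators are analytic, so that test does not detect them.

All our results concern squared error loss for a bounded target in the limit experiment. Our inadmissibility proofs do not construct a dominating estimator.

Section 2 introduces the model. Section 3 bounds the smoothness of admissible estimators from both sides and applies the result to bagging. Section 4 drops the bound on identification strength, and Section 5 gives the risk bound. Proofs are in the appendix.

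## 2 Setting

We use the limit experiment of Andrews and Mikusheva (2022a). The researcher observes an $\mathbb R^k$-valued Gaussian process
$$
g(\cdot)\sim\mathcal{GP}(m,\Sigma)
$$
with continuous paths on a compact metric space $\Theta$. The covariance function $\Sigma$ is known and continuous, and each $\Sigma(\theta,\theta)$ is nonsingular. The mean lies in the reproducing kernel Hilbert space $\mathcal H$ of $\Sigma$ and vanishes at the true parameter, so the parameter space is
$$
\Gamma=\{(\theta,m):\theta\in\Theta,\ m\in\mathcal H_\theta\},\qquad \mathcal H_\theta=\{m\in\mathcal H:m(\theta)=0\}.
$$
The distributions of $g$ are mutually absolutely continuous, and "almost every $g$" refers to any of them.

An estimator is a measurable map from $g$ to a compact convex set $\mathcal A\subset\mathbb R^p$. The target is a measurable function $r:\Theta\to\mathcal A$, and we write $\bar r=\sup_\theta\|r(\theta)\|$. The risk of $\delta$ is $\mathbb E_m\|\delta(g)-r(\theta)\|^2$. An estimator is admissible on a nonempty set $\widetilde\Gamma\subseteq\Gamma$ if no other estimator has weakly lower risk throughout $\widetilde\Gamma$ and strictly lower risk somewhere in it.

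If $\delta'$ dominates $\delta$, strict convexity implies that $(\delta+\delta')/2$ has strictly lower risk than $\delta$ at every point of $\widetilde\Gamma$. Each inadmissibility result below thus implies a strict improvement everywhere.

For a continuous, positive definite weighting matrix $\Xi(\theta)$, the GMM estimator is
$$
\delta^{GMM}(g)=r(\hat\theta(g)),\qquad \hat\theta(g)\in\arg\min_{\theta\in\Theta}Q(\theta|g),\qquad Q(\theta|g)=g(\theta)'\Xi(\theta)g(\theta).
$$
As in AM, ties are broken by a measurable rule satisfying $\hat\theta(cg)=\hat\theta(g)$ for $c>0$.

**Definition 1.** For an estimator $\delta$ and $\tau>0$, the bagged estimator is
$$
\delta_\tau(g)=\mathbb E[\delta(g+\tau\zeta)\,|\,g],
$$
where $\zeta\sim\mathcal{GP}(0,\Sigma)$ is independent of $g$. Bagged GMM is $\delta^{GMM}_\tau$.

The ordinary bootstrap corresponds to $\tau=1$. Using finitely many bootstrap draws only adds variance, so our inadmissibility results carry over to that case.

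**Definition 2.** The set $\widetilde\Gamma$ has pointwise bounded identification strength if $\sup_{(\theta^*,m)\in\widetilde\Gamma}\|m(\theta)\|<\infty$ for each $\theta\in\Theta$.

The sets $\Gamma_W$ in AM bound $\sup_\theta\|m(\theta)\|$, so they and all their subsets satisfy Definition 2. So does any set on which $\|m\|_{\mathcal H}$ is bounded.

**Special Case: Linear IV.** Here $\theta$ is scalar and $g(\theta)=\xi_0-\theta\xi_1$, where
$$
\xi=(\xi_0',\xi_1')'\sim N\big((\theta^*\gamma',\gamma')',\Omega\big). \tag{1}
$$
The first stage $\gamma\in\mathbb R^k$ is unknown, and $\Omega$ is positive definite. Two-stage least squares uses a constant weighting matrix, and continuously updated GMM uses $\Xi(\theta)=\Sigma(\theta,\theta)^{-1}$. $\Box$

**Special Case: Two Points.** Let $\Theta=\{0,1\}$, $k=1$, $\Sigma=I_2$, $\Xi=1$, $r(\theta)=\theta$ and $\mathcal A=[0,1]$. Writing $g_j=g(j)$, almost surely
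$$
\delta^{GMM}(g)=1\{|g_1|<|g_0|\}=\tfrac12+\tfrac12\operatorname{sign}(g_0+g_1)\operatorname{sign}(g_0-g_1).\quad\Box \tag{2}
$$

## 3 Smoothness of Admissible Estimators

We study estimators along lines $g+th$, where $h\in\mathcal H$ and $t\in\mathbb R$.

**Theorem 1.** *Let $\delta$ be admissible on $\widetilde\Gamma$. Let $h\in\mathcal H$ have norm one, and suppose that*
$$
B=\sup_{(\theta,m)\in\widetilde\Gamma}|\langle m,h\rangle_{\mathcal H}|<\infty.
$$
*For almost every $g$, each coordinate of $t\mapsto\delta(g+th)$ agrees for almost every $t$ with a meromorphic function $f$ on $\mathbb C$ such that:*

*(i) $f$ has no pole in the strip $|\operatorname{Im}z|<\pi/(2B)$;*

*(ii) $f$ is either constant or has a pole.*

*The constant $\pi/2$ in (i) cannot be increased.*

In terms of derivatives, a nonconstant $f$ satisfies
$$
0<\limsup_{n\to\infty}\left(\frac{|f^{(n)}(t)|}{n!}\right)^{1/n}\le\frac{2B}{\pi}\qquad\text{for all real }t. \tag{3}
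$$
The upper bound is a higher-order counterpart of AM's Lipschitz condition. The lower bound says that the derivatives of an admissible estimator must grow factorially along a subsequence.

The proof writes $f=N/M$, where $M$ and $N$ are Laplace transforms of measures on $[-B,B]$. If the target were the normal mean itself, we would have $N=M'$. Every zero of $M$ would then be a pole, and (ii) would follow from Hadamard's factorization theorem. For a general target, zeros of $M$ can cancel against zeros of $N$. We use a theorem of Krein (1947) to show that they cannot all cancel unless $f$ is constant.

**Special Case: Two Points (continued).** Restrict both coordinates of $m$ to $[-W,W]$. Consider the prior with equal mass on $m=(0,\pm W)$, where $\theta=0$, and $m=(\pm W,0)$, where $\theta=1$. The posterior mean is
$$
\frac{\cosh(Wg_0)}{\cosh(Wg_0)+\cosh(Wg_1)}=\frac12+\frac12\tanh\frac{W(g_0+g_1)}2\,\tanh\frac{W(g_0-g_1)}2. \tag{4}
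$$
As the unique Bayes rule, it is admissible. For $h=(1,1)/\sqrt2$ we have $B=W/\sqrt2$. Along $g+th$ the first hyperbolic tangent takes the form $\tanh(c+Bt)$ and the second is fixed. When $g_0\ne g_1$ there are thus poles with imaginary part $\pm\pi/(2B)$, so (i) is sharp.

This example also has a smoothing interpretation. If $L$ is standard logistic, then $\mathbb E[\operatorname{sign}(x+L/W)]=\tanh(Wx/2)$. Comparing (2) and (4), the admissible estimator (4) is GMM averaged over independent logistic perturbations of $g_0+g_1$ and $g_0-g_1$. $\Box$

### 3.1 Inadmissibility of Bagging

Gaussian perturbations behave differently. Along a line, each coordinate of a bagged estimator has the form
$$
f(t)=\mathbb E[q(t+\tau Z)],\qquad Z\sim N(0,1), \tag{5}
$$
for a bounded measurable function $q$. The $n$th derivative of (5) is at most $\sup|q|\cdot\tau^{-n}\sqrt{n!}$ in absolute value, which is too small to satisfy (3).

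**Theorem 2.** *Suppose $\widetilde\Gamma$ has pointwise bounded identification strength, and let $\tau>0$.*

*(i) For any estimator $\delta$, if $\delta_\tau$ is admissible on $\widetilde\Gamma$, then $\delta_\tau$ is almost surely constant.*

*(ii) If $\delta^{GMM}$ is not almost surely constant, then $\delta_\tau^{GMM}$ is inadmissible on $\widetilde\Gamma$.*

Since part (i) allows any initial estimator, the problem cannot be repaired by changing the weights, by shrinking or bias-correcting before bagging, or by bagging repeatedly. Even if $\delta$ is admissible, $\delta_\tau$ is inadmissible unless it is constant.

## 4 Unbounded Identification Strength

An estimator can be dominated on every bounded set and still be admissible on $\Gamma$. We first show that this does not happen for bagged GMM in AM's two running examples, and then give a case where it does.

### 4.1 Finite Parameter Spaces

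**Theorem 3.** *Suppose $\Theta$ is finite. Let $\tau>0$, and let $\widetilde\Gamma$ be any nonempty subset of $\Gamma$, including $\Gamma$ itself.*

*(i) For any estimator $\delta$, if $\delta_\tau$ is admissible on $\widetilde\Gamma$, then for some $\theta_0\in\Theta$ the estimator $\delta$ is almost surely a function of*
$$
g(\cdot)-\Sigma(\cdot,\theta_0)\Sigma(\theta_0,\theta_0)^{-1}g(\theta_0). \tag{6}
$$

*(ii) If the spaces $\mathcal H_\theta$ are distinct and $r$ is not constant, then $\delta^{GMM}_\tau$ is inadmissible on $\widetilde\Gamma$.*

The process (6) is the conditioning statistic of Andrews and Mikusheva (2016), and is independent of $g(\theta_0)$. Part (i) therefore says that an admissible bagged estimator disregards whether the moments hold at $\theta_0$.

The spaces $\mathcal H_\theta$ are distinct when the stacked moments have a nonsingular covariance matrix, as AM assume in their finite example. They are also distinct for linear IV on a grid.

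The proof uses the fact that some $\theta_0$ must receive substantial posterior probability. The posterior for $m(\theta_0)$ then has an atom at zero. Hardy's (1933) uncertainty principle shows that such an atom is incompatible with a nonconstant posterior mean of the form (5).

### 4.2 Linear IV

**Theorem 4.** *Consider the linear IV model (1) with $k\ge1$, positive definite $\Omega$, and $\Theta=[\theta_L,\theta_U]$, where $\theta_L<\theta_U$. Suppose that $\Xi$ is continuously differentiable and that $r$ is scalar, continuous and strictly monotone. Then for every $\tau>0$, $\delta_\tau^{GMM}$ is inadmissible on every nonempty $\widetilde\Gamma\subseteq\Gamma$, including $\Gamma$ itself.*

Theorem 4 covers two-stage least squares, limited information maximum likelihood, and continuously updated GMM, each computed over $\Theta$. The target may be the coefficient itself. It may also be the correlation between the structural and first-stage errors, which is strictly monotone in $\theta$ when the reduced-form and first-stage errors are not perfectly correlated.

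Posteriors on an interval need not have atoms, so a different argument is required. The intuition is as follows. GMM equals an endpoint, say $\theta_U$, on an open cone of data realizations. Deep inside this cone, the gap between bagged GMM and $r(\theta_U)$ behaves like a Gaussian tail probability. A posterior reproducing so small a gap must concentrate near $\theta_U$. We show that the gap must then be nearly log-convex along lines that vary $g(\theta_U)$ and hold its conditioning statistic fixed. Some such line enters and then leaves the cone, and along it the Gaussian tail is far from log-convex.

### 4.3 An Admissible Bagged Estimator

To allow an unrestricted IV coefficient while keeping $\Theta$ compact, write the coefficient as $\tan\theta$.

**Proposition 1.** *Let $k=1$, $\Theta=[-\pi/2,\pi/2]$, and $g(\theta)=\xi_0\cos\theta-\xi_1\sin\theta$, where $\xi$ has positive definite covariance. For any bounded measurable target, bagged GMM with $\tau=1$ is admissible on $\Gamma$.*

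AM observe that bagged GMM is a posterior mean under a flat prior that ignores the moment restriction. In this model every mean of $\xi$ satisfies the restriction for some $\theta$, and the flat prior is two-dimensional. Proposition 1 then follows from a standard application of the method of Blyth (1951), as in Brown and Hwang (1982) and Eaton (1992).

We include the result because it shows that Theorem 2 needs its bound. For a continuous nonconstant target, this estimator is admissible on $\Gamma$ but on no set with pointwise bounded identification strength. We do not settle admissibility on $\Gamma$ for over-identified IV with an unrestricted coefficient, or for general nonlinear models with infinite $\Theta$.

## 5 The Cost of Bagging

The preceding results do not measure how much is lost by bagging. A two-point argument gives a lower bound on risk that holds for every initial estimator. Let $\Phi$ denote the standard normal distribution function.

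**Proposition 2.** *Let $\mathcal A=[0,1]$, and take $(\theta_0,m_0),(\theta_1,m_1)\in\Gamma$ with $r(\theta_j)=j$ and $\Delta=\|m_1-m_0\|_{\mathcal H}>0$. For every estimator $\delta$ and every $\tau>0$,*
$$
\frac12\sum_{j=0}^1\mathbb E_{m_j}\big[(\delta_\tau(g)-j)^2\big]\ \ge\ \mathbb E\left[\Phi\left(-\frac{|Z+\Delta/2|}{\tau}\right)^2\right]=\exp\left\{-\frac{(1+o(1))\Delta^2}{8+4\tau^2}\right\},
$$
*where $Z\sim N(0,1)$ and the last expression is for $\Delta\to\infty$ with $\tau$ fixed. Bagging the likelihood ratio test between the two points attains this exponent.*

**Special Case: Two Points (continued).** Take $m_0=(0,\lambda)$ and $m_1=(\lambda,0)$. At either point the risk of GMM is
$$
2\Phi(\lambda/\sqrt2)\Phi(-\lambda/\sqrt2)=\exp\{-(1+o(1))\lambda^2/4\}.
$$
With $\tau=1$, every bagged estimator has average risk at least $\exp\{-(1+o(1))\lambda^2/6\}$ over the two points. The ratio of this risk to that of GMM is unbounded in $\lambda$. To match GMM, a bagged estimator needs $\lambda^2$ to be asymptotically at least 50% larger. Once the bound $W$ is large enough, no estimator bagged with $\tau=1$ dominates GMM in this model. $\Box$

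## Appendix A: Proofs

We use three results from the literature.

**Complete class theorem** (Brown 1986; Andrews and Mikusheva 2022a, Theorem 2; stated for subsets of $\Gamma$ in the appendix of AM). If $\delta$ is admissible on $\widetilde\Gamma$, there is a sequence of finitely supported priors on $\widetilde\Gamma$ whose posterior means $\delta^{(n)}(g)=\mathbb E_n[r(\theta)|g]$ converge to $\delta(g)$ for almost every $g$.

**Krein's theorem** (Krein 1947; Rosenblum and Rovnyak 1994, Chapter 6). Suppose an entire function $f\not\equiv0$ is a ratio of bounded holomorphic functions on each of the half-planes $\operatorname{Re}z>0$ and $\operatorname{Re}z<0$. Then $f$ has exponential type, and its type equals $\limsup_{t\in\mathbb R,\,|t|\to\infty}|t|^{-1}\log|f(t)|$.

**Hardy's theorem** (Hardy 1933). If a measurable function $F$ satisfies $|F(x)|\le Ce^{-x^2/(2\tau^2)}$ and $|\int F(x)e^{i\omega x}dx|\le Ce^{-\tau^2\omega^2/2}$ for all real $x$ and $\omega$, then $F$ is almost everywhere a constant multiple of $e^{-x^2/(2\tau^2)}$.

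We also use standard facts about Gaussian measures (Bogachev 1998, Chapters 2 and 3). Let $G\sim\mathcal{GP}(0,\Sigma)$. The likelihood ratio of mean $m$ to mean zero is $\exp\{I_m(g)-\|m\|_{\mathcal H}^2/2\}$. The functional $I_m$ can be taken linear on a subspace of full measure containing $\mathcal H$, with $I_m(h)=\langle m,h\rangle_{\mathcal H}$. For $h$ of norm one, $G=G^\perp+Zh$, where $Z=I_h(G)$ is standard normal and independent of $G^\perp$.

These facts have two consequences. First, each coordinate of $t\mapsto\delta_\tau(g+th)$ has the form (5), with $q(x)$ the corresponding coordinate of $\mathbb E[\delta(g+\tau G^\perp+xh)]$ for fixed $g$. It extends to the entire function
$$
f(z)=\frac1{\tau\sqrt{2\pi}}\int q(x)\exp\left\{-\frac{(x-z)^2}{2\tau^2}\right\}dx. \tag{7}
$$

Second, fix a coordinate of $r$ and a sequence of priors from the complete class theorem. Let $\nu_n$ be the posterior distribution at $g$ of $u=\langle m,h\rangle_{\mathcal H}$, and let $\sigma_n(A)=\mathbb E_n[r(\theta)1\{u\in A\}|g]$. Then $|\sigma_n|\le\bar r\nu_n$, and for almost every $g$ and all $t$,
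$$
\delta^{(n)}(g+th)=\frac{\int e^{tu}d\sigma_n(u)}{\int e^{tu}d\nu_n(u)}. \tag{8}
$$
Shifts in $\mathcal H$ preserve null sets. By Fubini's theorem, for almost every $g$ the left side converges to the admissible estimator at $g+th$ for almost every $t$.

In the next two lemmas, $\nu$ is a finite nonzero measure on $\mathbb R$, $\sigma$ is a signed measure with $|\sigma|\le\bar r\nu$, and
$$
M(z)=\int e^{zu}d\nu(u),\qquad N(z)=\int e^{zu}d\sigma(u).
$$

**Lemma 1.** *If $\nu$ is supported in $[-B,B]$ and $f=N/M$ is entire, then $f$ is constant.*

**Proof of Lemma 1.** Assume $f\not\equiv0$. The functions $e^{-Bz}N(z)$ and $e^{-Bz}M(z)$ are bounded on $\operatorname{Re}z>0$. The functions $e^{Bz}N(z)$ and $e^{Bz}M(z)$ are bounded on $\operatorname{Re}z<0$. Krein's theorem therefore applies. Since $|f|\le\bar r$ on the real line, $f$ has exponential type zero. By the Phragmén–Lindelöf principle, an entire function of exponential type zero that is bounded on a line is constant. $\Box$

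**Lemma 2.** *Suppose $\nu(\{0\})>0$ and $M$ is finite on an open interval around zero. If a function $f$ of the form (5) satisfies $fM=N$ on that interval, then $f$ is constant.*

**Proof of Lemma 2.** The functions $M$ and $N$ are bounded and holomorphic on a strip $|\operatorname{Re}z|<c$, and $fM=N$ there by analytic continuation. We show that $f$ is bounded on the imaginary axis.

Suppose instead that $|f(iy_n)|\to\infty$. By Montel's theorem, along a subsequence $M(\cdot+iy_n)$ converges locally uniformly on the strip to a holomorphic function $M_\infty$. For $L>0$,
$$
\left|\frac1L\int_0^LM(iy+iy_n)\,dy-\nu(\{0\})\right|\le\int_{u\ne0}\min\left\{1,\frac2{L|u|}\right\}d\nu(u).
$$
The right side does not depend on $n$, and is below $\nu(\{0\})/2$ for large $L$. Hence $M_\infty\not\equiv0$.

Choose a small circle around zero on which $M_\infty$ has no zeros. On this circle $f(\cdot+iy_n)=N(\cdot+iy_n)/M(\cdot+iy_n)$ is uniformly bounded for large $n$. The maximum principle then bounds $f(iy_n)$, a contradiction.

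Now let $F(x)=q(x)e^{-x^2/(2\tau^2)}$. By (7),
$$
\int F(x)e^{i\omega x}dx=\tau\sqrt{2\pi}\,e^{-\tau^2\omega^2/2}f(i\tau^2\omega).
$$
Hardy's theorem implies that $q$ is almost everywhere constant, so $f$ is constant. $\Box$

**Proof of Theorem 1.** Fix $g$ for which (8) holds and converges to $\delta(g+th)$ for almost every $t$. The measures $\nu_n$ are probability measures on $[-B,B]$. Along a subsequence, $\nu_n\to\nu$ and $\sigma_n\to\sigma$ weakly, where $\nu$ is a probability measure on $[-B,B]$ and $|\sigma|\le\bar r\nu$. Thus the chosen coordinate of $\delta(g+th)$ equals $f(t)=N(t)/M(t)$ for almost every $t$. Both $N$ and $M$ are entire.

If $|y|<\pi/(2B)$, then $\operatorname{Re}M(x+iy)=\int e^{xu}\cos(yu)\,d\nu(u)>0$. This proves (i). Part (ii) is Lemma 1, and the estimator (4) shows that (i) is sharp. $\Box$

**Proof of Theorem 2.** (i) The space $\mathcal H$ is separable, and the functions $\Sigma(\cdot,\theta)a$ with $a\in\mathbb R^k$ span a dense subspace. Choose an orthonormal basis $h_1,h_2,\dots$ within this subspace. Since $\langle m,\Sigma(\cdot,\theta)a\rangle_{\mathcal H}=a'm(\theta)$, each $h_j$ satisfies the hypothesis of Theorem 1.

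Each coordinate of $t\mapsto\delta_\tau(g+th_j)$ is entire. By Theorem 1(ii), it is therefore constant in $t$ for almost every $g$.

Write $G=\sum_jZ_jh_j$ with independent standard normal $Z_j$, where the series converges almost surely. We have shown that replacing any one $Z_j$ by an independent copy leaves $\delta_\tau(G)$ almost surely unchanged. The same is then true for any finite set of coordinates. Kolmogorov's zero-one law implies that $\delta_\tau(G)$ is almost surely constant.

(ii) If $\delta^{GMM}_\tau$ were admissible, it would almost surely equal a constant $c$. Taking expectations under mean $h$ gives
$$
\mathbb E\big[\delta^{GMM}(h+\sqrt{1+\tau^2}\,G)\big]=c\qquad\text{for all }h\in\mathcal H.
$$
By scale invariance, $\mathbb E[\delta^{GMM}(h+G)]=c$ for all $h\in\mathcal H$. Hence $\delta^{GMM}(G)-c$ is orthogonal to every $\exp\{I_h(G)\}$. These variables span a dense subspace of the square-integrable functions of $G$, so $\delta^{GMM}=c$ almost surely. This contradicts the hypothesis. $\Box$

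**Proof of Theorem 3.** (i) Here $\mathcal H$ is finite-dimensional, and $g$ is normal on $\mathcal H$ with identity covariance. Let $S=|\Theta|$, and take priors whose posterior means converge almost everywhere to $\delta_\tau$. Write $P_n(\theta|g)$ for their posterior probabilities.

At each $g$, some $\theta$ has posterior probability at least $1/S$. After passing to a subsequence, there is therefore a fixed $\theta_0$ such that each set
$$
A_n=\{g:\|g\|_{\mathcal H}\le1,\ P_n(\theta_0|g)\ge1/S\}
$$
contains at least a fraction $1/S$ of the volume of the unit ball.

Fix $h\in\mathcal H_{\theta_0}^\perp$ of norm one. For $c>0$, let $X_n$ be the set of $x$ in the unit ball of $h^\perp$ such that $\{t:x+th\in A_n\}$ has measure at least $c$. By Fubini's theorem we can choose $c$ so that every $X_n$ has measure at least $c$. The set of $x$ belonging to infinitely many $X_n$ then has positive measure. Take such an $x$ for which the posterior means converge almost everywhere on the line $x+\mathbb Rh$, and restrict to those $n$ with $x\in X_n$.

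Form $\nu_n$ and $\sigma_n$ as in (8) at $g=x$, and divide both by $P_n(\theta_0|x)>0$. Since $u=0$ whenever $\theta=\theta_0$, the rescaled measures satisfy
$$
\nu_n(\{0\})\ge1,\qquad \int e^{tu}d\nu_n(u)=\frac1{P_n(\theta_0|x+th)}.
$$
The integral is convex in $t$. It is thus at most $S$ on a subinterval of $[-1,1]$ of length at least $c$. Along a further subsequence, it is at most $S$ on a fixed nondegenerate interval with midpoint $t_0$.

The measures $e^{t_0u}d\nu_n(u)$ consequently have uniformly bounded exponential moments in a neighborhood of zero. Along a subsequence, they and the measures $e^{t_0u}d\sigma_n(u)$ converge weakly to limits $\nu$ and $\sigma$, and their Laplace transforms converge near zero. We have $|\sigma|\le\bar r\nu$. Since $\{0\}$ is closed, $\nu(\{0\})\ge1$.

By (8) and continuity, the chosen coordinate of $\delta_\tau(x+(t_0+t)h)$ equals $N(t)/M(t)$ for $t$ near zero. Lemma 2 shows that it is constant on the whole line.

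The derivative of $\delta_\tau$ in direction $h$ therefore vanishes on a set of positive Lebesgue measure. It is real analytic, so it vanishes everywhere. This holds for every unit $h\in\mathcal H_{\theta_0}^\perp$. Gaussian convolution is injective on bounded functions, so $\delta$ is almost everywhere invariant under each shift in $\mathcal H_{\theta_0}^\perp$. Hence $\delta(g)=F(\Pi g)$ almost everywhere for some function $F$, where $\Pi$ is the orthogonal projection onto $\mathcal H_{\theta_0}$. This projection is (6).

(ii) Suppose $\delta^{GMM}_\tau$ is admissible, and take $\theta_0$ and $F$ from (i). The spaces $\mathcal H_\theta$ are distinct and all have codimension $k$. So for each $\theta$, almost every $m\in\mathcal H_\theta$ has $\theta$ as its only zero. On a neighborhood in $\mathcal H$ of any such $m$, we have $\delta^{GMM}=r(\theta)$.

Applying this with $\theta=\theta_0$ gives $F=r(\theta_0)$ almost everywhere on $\mathcal H_{\theta_0}$, and so $\delta^{GMM}=r(\theta_0)$ almost everywhere on $\mathcal H$. Applying it to a $\theta$ with $r(\theta)\ne r(\theta_0)$ gives a contradiction. $\Box$

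**Proof of Theorem 4.** We identify $g$ with $\xi\in\mathbb R^{2k}$ and use the norm $\|x\|^2=x'\Omega^{-1}x$. Steps 1 to 3 describe bagged GMM. Steps 4 to 6 show that posterior means cannot reproduce this behavior.

*Step 1: Choice of an endpoint and a direction.* Write $\Sigma_{LU}=\Sigma(\theta_L,\theta_U)$, $\Xi_L=\Xi(\theta_L)$, and so on. The two matrix inequalities
$$
\Sigma_{UU}\Xi_U\Sigma_{UU}\preceq\Sigma_{UL}\Xi_L\Sigma_{LU},\qquad \Sigma_{LL}\Xi_L\Sigma_{LL}\preceq\Sigma_{LU}\Xi_U\Sigma_{UL}
$$
cannot both hold. If they did, taking determinants and multiplying would give $\det\Sigma_{LL}\det\Sigma_{UU}\le(\det\Sigma_{LU})^2$. But $(g(\theta_L),g(\theta_U))$ has a nonsingular covariance matrix, so $\Sigma_{UL}\Sigma_{LL}^{-1}\Sigma_{LU}\prec\Sigma_{UU}$. This gives the opposite strict inequality.

Reversing the sign of $\theta$ if necessary, assume the first matrix inequality fails in a direction $w\in\mathbb R^k$. Reversing the sign of $r$ if necessary, assume $r$ is increasing. Define
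$$
v=\Omega(w',-\theta_Uw')',\qquad e=\Omega(0',w')'.
$$
The moment function corresponding to $\xi=v$ is $\Sigma(\cdot,\theta_U)w$. Hence
$$
Q(\theta_L|v)<Q(\theta_U|v). \tag{9}
$$

*Step 2: The tail of bagged GMM.* Let $E$ be the largest open set on which $\hat\theta=\theta_U$ almost everywhere. We first check that $E$ is nonempty.

Fix $\gamma\ne0$, and let $c(\theta)=\gamma'\Xi(\theta)\gamma>0$. At $\xi=((\theta_U+\eta)\gamma',\gamma')'$ the objective is $(\theta_U+\eta-\theta)^2c(\theta)$. Choose $0<\eta<\eta_1<\theta_U-\theta_L$ with
$$
\eta_1\max|dc/d\theta|<\min c,\qquad \eta^2\max c<\eta_1^2\min c.
$$
The objective then has a strictly negative derivative on $[\theta_U-\eta_1,\theta_U]$. On $[\theta_L,\theta_U-\eta_1]$ it strictly exceeds its value at $\theta_U$. Both properties persist for nearby $\xi$, so $E$ is nonempty. By (9), its complement is also nonempty.

Define
$$
\rho(\beta)=r(\theta_U)-r(\theta_U-\beta),\qquad \varepsilon(\xi)=r(\theta_U)-\delta_\tau^{GMM}(\xi),\qquad D(x)=\frac{\operatorname{dist}(x,E^c)^2}{2\tau^2}.
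$$
The function $\rho$ is continuous and strictly increasing on $[0,\theta_U-\theta_L]$, with $\rho(0)=0$. Let $\bar\rho$ be its maximum. By (9), $\hat\theta\ne\theta_U$ on an open set, so $\varepsilon>0$ everywhere. We claim that as $R\to\infty$,
$$
R^{-2}\log\varepsilon(Rx_R)\to-D(x)\qquad\text{whenever }x_R\to x. \tag{10}
$$

By scale invariance, $\varepsilon(Rx_R)=\mathbb E[\rho(\theta_U-\hat\theta(x_R+\tau\zeta/R))]$ for $\zeta\sim N(0,\Omega)$. This is at most $\bar\rho\Pr\{\tau\|\zeta\|\ge R\operatorname{dist}(x_R,E^c)\}$, which gives the upper bound in (10).

For the lower bound, take a ball of radius $\eta$ around a point of $E^c$ nearest to $x$. By the definition of $E$, the function $\rho(\theta_U-\hat\theta(\cdot))$ has a positive Lebesgue integral over this ball. On the ball, the density of $x_R+\tau\zeta/R$ is at least
$$
\exp\left\{-R^2\left[\frac{(\operatorname{dist}(x,E^c)+\eta)^2}{2\tau^2}+o(1)\right]\right\}.
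$$
Letting $R\to\infty$ and then $\eta\to0$ proves (10).

*Step 3: A line on which $D$ is not concave.* Fix $x^\circ\in E$, and write $D(s,t)=D(x^\circ+sv+te)$. The objective is quadratic in $\xi$, so (9) implies that $x^\circ+sv\notin E$ for large $|s|$. Let $(s_-,s_+)$ be the component of $\{s:x^\circ+sv\in E\}$ containing zero.

The function $D(\cdot,0)$ is positive on this bounded interval and vanishes at its endpoints. It is also at most a constant times $(s-s_-)^2$. It cannot be concave, since concavity would bound it below by a positive multiple of $s-s_-$ near $s_-$. Choose three points of $(s_-,s_+)$ at which concavity fails.

Choose $I=[s_1,s_2]\subset(s_-,s_+)$ containing these three points, with $s_1<0<s_2$ and $D(s_j,0)<D(0,0)$ for $j=1,2$. By continuity there are $T>0$ and $\kappa>0$ such that $D>0$ on $I\times[-4T,4T]$ and
$$
\max_{j=1,2}\ \max_{|t|\le4T}D(s_j,t)<\kappa<\min_{|t|\le4T}D(0,t). \tag{11}
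$$
Let $\mathcal S$ consist of $s_1$, $0$, $s_2$ and the three chosen points.

*Step 4: Approximation by posterior means.* Suppose that $\delta_\tau^{GMM}$ is admissible on $\widetilde\Gamma$. For large $R$ put $\lambda_R=\exp(-\kappa R^2)$ and $\beta_R=\rho^{-1}(\lambda_R)$, so that $\beta_R\to0$. Define the finite set
$$
\mathcal F_R=\big(\mathcal S\times\{0,\pm T,\pm2T,\pm3T\}\big)\cup\big\{(s_2,3T+\beta_Rs_2),\ (s_1,-3T+\beta_Rs_1)\big\}.
$$

The posterior means in the complete class theorem converge outside a Lebesgue null set. We can therefore choose $z_R$ with $\|z_R\|\le1$ such that they converge at
$$
\xi_R(s,t)=R(x^\circ+sv+te)+z_R
$$
for every $(s,t)\in\mathcal F_R$. Let $\beta=\theta_U-\theta$. For each $R$, select a finitely supported prior whose posterior mean of $\rho(\beta)$ is within a factor of two of $\varepsilon$ at all these points.

Let $u=\gamma'w$. Moving the data from $\xi_R(0,0)$ to $\xi_R(s,t)$ multiplies the likelihood ratio by
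$$
L_{s,t}=\exp\{Ru(t-\beta s)\}.
$$
Let $\nu_R$ be the posterior distribution of $(u,\beta)$ at $\xi_R(0,0)$, and define
$$
M_R(s,t)=\int L_{s,t}\,d\nu_R,\qquad N_R(s,t)=\int\rho(\beta)L_{s,t}\,d\nu_R,\qquad \psi_R=R^{-2}\log M_R.
$$
Both $\psi_R$ and $\log N_R$ are convex, and $\psi_R(0,0)=0$. The ratio $N_R/M_R$ is the posterior mean of $\rho(\beta)$ at $\xi_R(s,t)$. By (10),
$$
R^{-2}\log\frac{N_R(s,t)}{M_R(s,t)}=-D(s,t)+o(1)\qquad\text{uniformly on }\mathcal F_R. \tag{12}
$$

We next show that for each fixed $\eta>0$, uniformly over $(s,t)\in\mathcal F_R$ and $s'\in I$,
$$
\psi_R(s,t)\le\max\{\psi_R(s',t-\eta),\ \psi_R(s',t+\eta)\}+o(1). \tag{13}
$$
By (12), the posterior mean of $\rho(\beta)$ at $\xi_R(s,t)$ tends to zero. By Markov's inequality, the event $\beta\le\eta/(s_2-s_1)$ eventually has posterior probability at least $1/2$. On this event $|\beta(s'-s)|\le\eta$, so $L_{s,t}\le L_{s',t-\eta}+L_{s',t+\eta}$. Integrating gives
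$$
M_R(s,t)/2\le M_R(s',t-\eta)+M_R(s',t+\eta),
$$
which implies (13).

*Step 5: A bound on $\psi_R$.* Let $\phi_R(t)=\psi_R(0,t)$. We show that for large $R$,
$$
\phi_R(t)\le K|t|\quad\text{for }|t|\le2T,\qquad\text{where }K=14\kappa/T. \tag{14}
$$

Consider the points $a=(0,3T)$ and $b=(s_2,3T+\beta_Rs_2)$ of $\mathcal F_R$. We have
$$
L_b/L_a=\exp\{Rus_2(\beta_R-\beta)\}.
$$
Since $\rho(\beta)-\lambda_R$ has the sign of $\beta-\beta_R$, the product $(\rho(\beta)-\lambda_R)(L_b-L_a)$ is nonpositive when $u\ge0$. Thus
$$
(\rho(\beta)-\lambda_R)(L_b-L_a)\le\bar\rho\,(L_a+L_b)1\{u<0\}.
$$
By (11) and (12), for large $R$ we have $N_R(b)\ge2\lambda_RM_R(b)$ and $N_R(a)\le\lambda_RM_R(a)/2$. Integrating the last display therefore gives
$$
\frac{\lambda_R}2\big(M_R(a)+M_R(b)\big)\le\bar\rho\int_{u<0}(L_a+L_b)\,d\nu_R.
$$
So one of $a$ and $b$, which we call $(s^*,t^*)$, satisfies
$$
\int_{u<0}L_{s^*,t^*}\,d\nu_R\ge\frac{\lambda_R}{2\bar\rho}M_R(s^*,t^*).
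$$

When $u<0$, $L_{s^*,t}$ is decreasing in $t$. Hence $M_R(s^*,t)\ge\lambda_RM_R(s^*,t^*)/(2\bar\rho)$ for all $t\le t^*$. For large $R$ this gives
$$
\psi_R(s^*,t^*)-\psi_R(s^*,t)\le2\kappa\qquad\text{for all }t\le t^*.
$$
Since $t^*\ge3T$, convexity implies that the derivative of $\psi_R(s^*,\cdot)$ is at most $4\kappa/T$ on $(-\infty,5T/2]$. Therefore
$$
\max\{\psi_R(s^*,3T/2),\ \psi_R(s^*,5T/2)\}\le\psi_R(s^*,T)+6\kappa.
$$

Apply (13) with $\eta=T/2$, first at $(0,2T)$ with $s'=s^*$, and then at $(s^*,T)$ with $s'=0$. For large $R$ we obtain
$$
\phi_R(2T)\le\max\{\phi_R(T/2),\ \phi_R(3T/2)\}+7\kappa.
$$
If $\phi_R(2T)>0$, convexity and $\phi_R(0)=0$ bound the maximum by $\frac34\phi_R(2T)$. In every case, then, $\phi_R(2T)\le28\kappa$.

The factor $L_{s,t}$ is unchanged when $(s,t,u)$ is replaced by $(-s,-t,-u)$. The same argument with $a=(0,-3T)$ and $b=(s_1,-3T+\beta_Rs_1)$ thus gives $\phi_R(-2T)\le28\kappa$. Convexity now yields (14).

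*Step 6: Conclusion.* Fix $s\in\mathcal S$ and $\eta\in(0,T)$. By (13) with $s'=0$, and by (14),
$$
\psi_R(s,0)\le K\eta+o(1),\qquad \psi_R(s,\pm T)\le2KT+o(1).
$$
Applying (13) at $(0,0)$ with $s'=s$, and then using convexity in $t$,
$$
0\le\max\{\psi_R(s,-\eta),\ \psi_R(s,\eta)\}+o(1)\le(1-\eta/T)\psi_R(s,0)+2K\eta+o(1).
$$
Since $\eta$ is arbitrary, $\psi_R(s,0)\to0$. By (12),
$$
R^{-2}\log N_R(s,0)\to-D(s,0)\qquad\text{for every }s\in\mathcal S.
$$
The left side is convex in $s$. This contradicts the choice of the three points in Step 3. $\Box$

**Proof of Proposition 1.** After a linear change of coordinates, $\xi\sim N(\mu,I_2)$ with $\mu$ ranging over $\mathbb R^2$. For almost every $\mu$ the mean function has a unique zero $\theta(\mu)$, and $\hat\theta=\theta(\xi)$ almost surely. Let $\mathbb E^\xi$ denote expectation over $\mu\sim N(\xi,I_2)$, and abbreviate $r=r(\theta(\mu))$. Bagged GMM is then $\delta(\xi)=\mathbb E^\xi[r]$.

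For $n\ge2$ let
$$
\chi_n(\mu)=\min\{1,\ (1-\log\|\mu\|/\log n)_+\}.
$$
This function equals one on the unit disk, has compact support, and satisfies $\int\|\nabla\chi_n\|^2d\mu=2\pi/\log n$. The Bayes rule for the finite measure $\chi_n^2\,d\mu$ is $\delta^{(n)}=\mathbb E^\xi[r\chi_n^2]/\mathbb E^\xi[\chi_n^2]$.

Write $\bar\chi_n=\mathbb E^\xi[\chi_n]$. Since $\mathbb E^\xi[r-\delta]=0$, the Cauchy–Schwarz inequality gives
$$
\big\|\mathbb E^\xi[(r-\delta)\chi_n^2]\big\|^2=\big\|\mathbb E^\xi[(r-\delta)(\chi_n-\bar\chi_n)(\chi_n+\bar\chi_n)]\big\|^2\le16\bar r^2\operatorname{Var}^\xi(\chi_n)\,\mathbb E^\xi[\chi_n^2].
$$
The excess of the Bayes risk of $\delta$ over that of $\delta^{(n)}$ is therefore
$$
\int\|\delta-\delta^{(n)}\|^2\,\mathbb E^\xi[\chi_n^2]\,d\xi\le16\bar r^2\int\operatorname{Var}^\xi(\chi_n)\,d\xi\le16\bar r^2\int\|\nabla\chi_n\|^2d\mu\to0,
$$
where the second inequality is the Gaussian Poincaré inequality.

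Suppose $\delta'$ dominated $\delta$. Then $(\delta+\delta')/2$ would lower risk by at least $\frac14\mathbb E_\mu\|\delta-\delta'\|^2>0$ at every $\mu$. Integrating over the unit disk would bound the excess Bayes risk below by a positive constant independent of $n$, a contradiction. $\Box$

**Proof of Proposition 2.** Let $h=(m_1-m_0)/\Delta$ and $\bar m=(m_0+m_1)/2$. Let $U\sim N(\Delta/2,1)$ be independent of $G^\perp$. The data have the distribution of $\bar m+G^\perp-Uh$ under $m_0$, and of $\bar m+G^\perp+Uh$ under $m_1$.

Conditional on $G^\perp$, the function $f(t)=\delta_\tau(\bar m+G^\perp+th)$ has the form (5) with $0\le q\le1$. The total variation distance between $N(t,\tau^2)$ and $N(-t,\tau^2)$ is $1-2\Phi(-|t|/\tau)$. Hence $f(-t)+1-f(t)\ge2\Phi(-|t|/\tau)$, and so
$$
\tfrac12\big[f(-t)^2+(1-f(t))^2\big]\ge\Phi(-|t|/\tau)^2.
$$
Setting $t=U$ and taking expectations proves the inequality.

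For the exponent, the bound $\Phi(-|x|)\le e^{-x^2/2}$ gives
$$
\mathbb E[\Phi(-|U|/\tau)^2]\le\mathbb E[e^{-U^2/\tau^2}]\le\exp\{-\Delta^2/(8+4\tau^2)\}.
$$
Conversely, the function $t^2/\tau^2+(t-\Delta/2)^2/2$ has minimum $\Delta^2/(8+4\tau^2)$, attained at $t=\tau^2\Delta/(4+2\tau^2)$. Restricting $U$ to a unit interval around this point gives a lower bound of $\exp\{-\Delta^2/(8+4\tau^2)-O(\Delta)\}$.

Finally, bagging the likelihood ratio test with threshold one gives risk $\mathbb E[\Phi(-U/\tau)^2]$ at either point. This exceeds the lower bound by at most $\Pr\{U<0\}\le e^{-\Delta^2/8}$, so it has the same exponent. $\Box$
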